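\documentclass[12pt, onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage[hidelinks]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newenvironment{pf}{\par{\it Proof:}}{ $\Box$\par}
\newcommand{\Elow}{\underline{E}}
\newcommand{\FF}{\mathbb{F}}

\begin{document}
\title{All limit shapes of the\\ capacity-normalized reliability function\\ of discrete memoryless channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

Tridenski and Zamir \cite{TZ} identified the decoding error exponent of an i.i.d.\ random channel code with the encoding success exponent of a lossy source code. Such an exponent is a supremum of straight lines in the rate. For a channel, the heights of these lines are given by Gallager's function $E_0(\rho)$. We ask how much of this structure is left when the random code is replaced with the best code.

Measuring rates and exponents in units of the capacity, we find {\em all} the limits of the pair (reliability function, Gallager's function) along sequences of discrete memoryless channels with arbitrary finite alphabets. The straight lines have to be replaced with lines that are broken once, and the resulting conditions are necessary and sufficient. For limits of symmetric channels, this means that the random coding, sphere-packing and straight-line bounds \cite{Gallager}, \cite{SGB} are the only relations between the two functions. For general channels these three bounds are not enough, and the broken-line condition supplies exactly what is missing. We also describe the limits of the reliability function alone.

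The alphabets in our construction grow, and a prescribed shape is reproduced up to errors that are small compared with the capacity. The results do not determine the reliability function of a given channel, such as the BSC.

All channels have finite alphabets ${\cal X}$, ${\cal Y}$ and capacity $C>0$, in nats. A channel $P(y\,|\,x)$ is {\em positive} if all its transition probabilities are positive. It is {\em symmetric} if it is preserved by a group that permutes the inputs and the outputs and is transitive on the inputs. Let $P_e(n,M)$ be the least average error probability of a code with length $n$ and $M$ messages. For $R>0$ and $\rho\geq0$ put
\begin{align}
E(R) &\triangleq \limsup_{n\to\infty}\Big\{-\frac1n\ln P_e\big(n,\lceil e^{nR}\rceil\big)\Big\}, \nonumber\\
E_0(\rho) &\triangleq \max_Q E_0(\rho,Q), \qquad
E_0(\rho,Q)\triangleq-\ln\sum_y\Big[\sum_xQ(x)P^{\frac1{1+\rho}}(y\,|\,x)\Big]^{1+\rho}. \nonumber
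\end{align}
The version of $E(R)$ with $\liminf$ is denoted by $\Elow(R)$. We write $[n]=\{1,\dots,n\}$ and $|t|^+=\max\{t,0\}$.

Throughout, $F:(0,\infty)\to[0,+\infty]$ is nonincreasing and right-continuous, and $H:[0,\infty)\to[0,\infty)$. We call $(F,H)$ the {\em limit pair} of a sequence of channels if, along the sequence,
\begin{equation}\label{eqLimit}
\frac{E(rC)}{C}\;\to\;F(r)\;\;\text{ at all continuity points $r$ of $F$,}\qquad
\frac{E_0(\rho)}{C}\;\to\;H(\rho)\;\;\text{ for all $\rho\geq0$.}
\end{equation}
Constant sequences are allowed, so every channel gives a limit pair.

\tableofcontents

\section{\bf Limit shapes (for arbitrary channels)}\label{SGeneral}

A pair $(F,H)$ is {\em admissible} if it has the following three properties.
\begin{itemize}
\item[(A1)] $H(0)=0$, $H$ is nondecreasing, and $H(\rho)/\rho$ is nonincreasing and at most $1$.
\item[(A2)] $F(r)\geq H(\rho)-\rho r$ for all $r>0$ and $0\leq\rho\leq1$.
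\item[(A3)] Whenever $0<\phi<F(r)$, there is an interval $J=[\rho^-,\rho^+]$, with $0\leq\rho^-\leq\rho^+<\infty$, such that
\begin{align}
H(\rho)\;&\geq\;\phi+\rho r, && \forall\,\rho\in J, \label{eqHeights}\\
F(r')\;&\geq\;\min_{\rho\in J}\big\{\phi+\rho(r-r')\big\}, && \forall\,r'>0. \label{eqBroken}
\end{align}
\end{itemize}
The RHS of (\ref{eqBroken}) is a broken line through $(r,\phi)$, with slope $-\rho^-$ on the left and $-\rho^+$ on the right. Property (A1) makes $H$ $1$-Lipschitz. Together with (\ref{eqHeights}) it forces $\rho^->0$ and $r<1$, so that $F(1)=0$.

\begin{thm}\label{thmGeneral}
{\em A pair $(F,H)$ is the limit pair of some sequence of channels if and only if it is admissible. The channels can be chosen positive, and such that (\ref{eqLimit}) also holds with $\Elow$ in place of $E$.}
\end{thm}
Necessity is derived in Sections~\ref{SLine} and~\ref{SBroken}, and sufficiency in Sections~\ref{SCode}--\ref{SLimit}.

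\section{\bf Limit shapes for symmetric channels}\label{SSym}

The sphere-packing exponent that belongs to $H$ is
\begin{displaymath}
G(r)\;\triangleq\;\sup_{\rho\geq0}\,\{H(\rho)-\rho r\}.
\end{displaymath}

\begin{thm}\label{thmSym}
{\em A pair $(F,H)$ is the limit pair of some sequence of symmetric channels if and only if $H$ is concave and satisfies (A1), and}
\begin{align}
\max_{0\leq\rho\leq1}\{H(\rho)-\rho r\}\;\leq\;F(r)\;&\leq\;G(r), && r>0,\label{eqSandwich}\\
F\big(\lambda r_1+(1-\lambda)r_2\big)\;&\leq\;\lambda F(r_1)+(1-\lambda)G(r_2), && r_1,r_2>0,\;\;0<\lambda<1.\label{eqStraight}
\end{align}
{\em The symmetric channels can be chosen positive.}
\end{thm}
Here (\ref{eqSandwich}) consists of the random coding and sphere-packing bounds. Inequality (\ref{eqStraight}) is the straight-line bound of Shannon, Gallager and Berlekamp \cite{SGB}, taken with both orders of $r_1$ and $r_2$. See Section~\ref{SSymProof} for the proof.

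\section{\bf Limit shapes of the reliability function alone}\label{SAlone}

\begin{thm}\label{thmAlone}
{\em A function $F$ belongs to some limit pair if and only if $F(1)=0$ and, whenever $0<\phi<F(r)$, there is $s>0$ such that}
\begin{equation}\label{eqAlone}
F(r')\;\geq\;\phi+s(r-r')\quad\text{for }r'\leq r,\qquad\quad
F(r')\;\geq\;\frac{\phi+s(r-r')}{\max\{1,s\}}\quad\text{for }r'\geq r.
\end{equation}
\end{thm}
Thus a line that supports $F$ from the left must continue to the right only after its slope has been scaled down to at most $1$. See Section~\ref{SAloneProof} for the proof.

\section{\bf Comparison with the random coding exponents}\label{SCompare}

{\em Example 1.} Let $H(\rho)=\rho$, as for a noiseless channel. Then $G=+\infty$ on $(0,1)$ and $G=0$ on $[1,\infty)$. By Theorem~\ref{thmSym}, the possible $F$ are exactly those that vanish on $[1,\infty)$ and have the form
\begin{displaymath}
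F(r)\;=\;(1-r)\,\xi(r),\qquad 0<r<1,
\end{displaymath}
with $\xi\geq1$ an {\em arbitrary} nonincreasing right-continuous function. All these shapes share the limiting random coding exponent $1-r$. They can have any number of concave corners and jumps.

{\em Example 2.} Let
\begin{displaymath}
F(r)=\max\big\{0,\;1-r,\;\min\{2-2r,\,3-4r\}\big\},\qquad H_1(\rho)=\min\{\rho,\;1+\rho/2,\;3\}.
\end{displaymath}
This pair is admissible: take $J=[2,4]$ for $r<2/3$ and $J=\{1\}$ for $2/3\leq r<1$. It therefore satisfies (\ref{eqSandwich}) and (\ref{eqStraight}), as shown in Section~\ref{SSymProof}. Now consider the nonconcave function
\begin{displaymath}
H_2(\rho)=\max\big\{\min\{\rho,2\},\;\min\{3\rho/4,3\}\big\}.
\end{displaymath}
It satisfies (A1), agrees with $H_1$ on $[0,1]$, and has the same $G$. So $(F,H_2)$ obeys all three classical bounds.

Nevertheless, $(F,H_2)$ is not a limit pair. For $r=1/2$ and $\phi\nearrow1$, condition (\ref{eqHeights}) confines $J$ to a vanishing neighborhood of $2$ or of $4$. Then (\ref{eqBroken}) would give $F(r')\geq2-2r'$ for all $r'$, or $F(r')\geq3-4r'$ for all $r'$. Both are false.

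{\em Discussion:}

By \cite[Theorem~3]{TZ}, every encoding success exponent is convex in $R$, and hence so is any supremum of such exponents. A sequence of channels with a nonconvex limit $F$ eventually has nonconvex $E(R)$. For these channels, no choice of sources, distortion measures, thresholds and codebook distributions represents $E(R)$ as such a supremum. In this respect the best channel codes resemble the encoding {\em failure} side of the duality, where the exponent can be nonconvex \cite[Fig.~3]{TZ}, \cite{Ahlswede}.

It was conjectured in \cite{SGB} that at low rates $E(R)$ equals the multi-letter expurgated bound, which is also convex. This was refuted in \cite{KTV} and again in \cite{DP}, by better lower bounds for particular channels. We know of no earlier description of the shapes that can occur.

\section{\bf Derivation of the straight-line bound for a fixed composition}\label{SLine}

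Let ${\cal W}$ be the set of channels $W(y\,|\,x)$ that vanish wherever $P(y\,|\,x)$ does. Given $Q$, put
\begin{displaymath}
I(W)\triangleq I(Q\circ W),\qquad \Delta(W)\triangleq D(Q\circ W\,\|\,Q\circ P).
\end{displaymath}
Both are continuous and convex on the compact convex set ${\cal W}$. The next lemma is the splitting argument of \cite{SGB}, carried out within one composition by the change of measure of \cite{Haroutunian}. The point is that a single $Q$ serves all $W$ and all $\lambda$.

\begin{lemma}\label{lemLine}
{\em Let $0<\phi<E(R_1)$. There exists $Q$ such that, for every $W\in{\cal W}$, $0<\lambda<1$ and $R'>0$,}
\begin{align}
I(W)<R_1\quad&\Longrightarrow\quad\phi\leq\Delta(W),\label{eqSP}\\
\lambda R'+(1-\lambda)I(W)<R_1\quad&\Longrightarrow\quad\phi\leq\lambda E(R')+(1-\lambda)\Delta(W).\label{eqSL}
\end{align}
\end{lemma}
\begin{pf}
For infinitely many $n$ there is a code with $\lceil e^{nR_1}\rceil$ messages and average error at most $e^{-n\phi}/2$. Keep its better half, and then the codewords of the most frequent type $Q_n$. This leaves $M\geq e^{nR_1-o(n)}$ codewords ${\bf x}_m$, each with error probability at most $e^{-n\phi}$. Pass to a subsequence with $Q_n\to Q$.

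Fix $W$ and $\delta>0$, and abbreviate $I=I(W)$, $\Delta=\Delta(W)$. Choose a positive distribution $q$ on ${\cal Y}$ with $D(Q\circ W\|Q\times q)<I+\delta$. For (\ref{eqSL}) put $n_2=\lfloor\lambda n\rfloor$ and $L=\lceil e^{n_2R'}\rceil$. For (\ref{eqSP}) put $n_2=0$ and $L=2$, so that $P_e(n_2,L)=1/2$. Let $n_1=n-n_2$.

Let $\Sigma$ be a set of $n_1$ coordinates and ${\bf y}\in{\cal Y}^\Sigma$. With all products taken over $\Sigma$, define $w_m({\bf y})=W({\bf y}|{\bf x}_m)/M$ if
\begin{displaymath}
W({\bf y}|{\bf x}_m)\;\leq\;\min\big\{e^{n_1(I+2\delta)}q({\bf y}),\;\;e^{n_1(\Delta+\delta)}P({\bf y}|{\bf x}_m)\big\},
\end{displaymath}
and $w_m({\bf y})=0$ otherwise. If $\Sigma$ is uniformly random and ${\bf y}$ is drawn from $W(\cdot|{\bf x}_m)$, then $n_1^{-1}\ln(W/q)$ and $n_1^{-1}\ln(W/P)$ have variances $O(1/n)$. Their means tend to $D(Q\circ W\|Q\times q)$ and $\Delta$. By Chebyshev's inequality, for large $n$ some $\Sigma$ has $\sum_{m,{\bf y}}w_m({\bf y})\geq1/2$. Fix this $\Sigma$.

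Let $\epsilon_m({\bf y})$ be the error probability of message $m$ when the outputs on $\Sigma$ are fixed to ${\bf y}$. Then
\begin{align}
e^{-n\phi}\;&\overset{(a)}{\geq}\;e^{-n_1(\Delta+\delta)}\sum_{\bf y}\sum_m w_m({\bf y})\,\epsilon_m({\bf y})\nonumber\\
&\overset{(b)}{\geq}\;e^{-n_1(\Delta+\delta)}\,P_e(n_2,L)\sum_{\bf y}\Big[\sum_mw_m({\bf y})-L\max_mw_m({\bf y})\Big]\nonumber\\
&\overset{(c)}{\geq}\;e^{-n_1(\Delta+\delta)}\,P_e(n_2,L)\Big[\frac12-\frac LM\,e^{n_1(I+2\delta)}\Big].\nonumber
\end{align}
The steps are justified as follows.\newline
($a$) uses $P({\bf y}|{\bf x}_m)/M\geq e^{-n_1(\Delta+\delta)}w_m({\bf y})$.\newline
($b$) For fixed ${\bf y}$, sort the messages by decreasing weight and cut the list into groups of $L$. A full group is a code of length $n_2$, so its $\epsilon_m({\bf y})$ add up to at least $LP_e(n_2,L)$. Its contribution is therefore at least $P_e(n_2,L)$ times the total weight of the next group. Only the weight of the first group is lost.\newline
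($c$) uses $w_m({\bf y})\leq e^{n_1(I+2\delta)}q({\bf y})/M$.

For small $\delta$, the hypothesis of (\ref{eqSP}) or (\ref{eqSL}) makes the last bracket tend to $1/2$. Take logarithms, let $n\to\infty$, and then let $\delta\to0$.
\end{pf}

\section{\bf Derivation of the broken-line bound}\label{SBroken}

The geometric step is stated separately, because it is needed again in Section~\ref{SSymProof}.

\begin{lemma}\label{lemGeom}
{\em Let $\Phi:(0,\infty)\to[0,+\infty]$ be nonincreasing, let ${\cal K}$ be a set of pairs $(I,\Delta)$ of nonnegative numbers, and let $r,\phi,\rho_0>0$. Suppose that}
\begin{enumerate}
\item {\em $\phi\leq\lambda\Phi(r')+(1-\lambda)\Delta$ whenever $(I,\Delta)\in{\cal K}$, $0<\lambda<1$, $r'>0$ and $\lambda r'+(1-\lambda)I=r$;}
\item {\em $\Phi(r+\phi/\rho_0)\geq\phi$;}
\item {\em the set $J=\{\rho\in[0,\rho_0]:\;\Delta+\rho I\geq\phi+\rho r\;\;\forall\,(I,\Delta)\in{\cal K}\}$ is nonempty.}
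\end{enumerate}
{\em Then $J$ is a compact interval, and $\Phi(r')\geq\min_{\rho\in J}\{\phi+\rho(r-r')\}$ for all $r'>0$.}
\end{lemma}
\begin{pf}
As an intersection of closed intervals, $J=[\rho^-,\rho^+]$. Assumption 2 and monotonicity settle three cases: $r'=r$; $\;r'<r$ with $\rho^-=0$; and $r'>r$ with $\rho^+=\rho_0$.

In the remaining cases take $\rho\in[0,\rho^-)$ if $r'<r$, and $\rho\in(\rho^+,\rho_0]$ if $r'>r$. Since $\rho\notin J$, some $(I,\Delta)\in{\cal K}$ has $\Delta+\rho I<\phi+\rho r$. The opposite inequality holds on $J$. Hence $I>r$ in the first case and $I<r$ in the second. In both cases $r=\lambda r'+(1-\lambda)I$ for some $0<\lambda<1$, and assumption 1 gives
\begin{displaymath}
\lambda\Phi(r')\;\geq\;\phi-(1-\lambda)\Delta\;>\;\lambda\phi+\rho(1-\lambda)(I-r)\;=\;\lambda\big[\phi+\rho(r-r')\big].
\end{displaymath}
Let $\rho$ tend to the nearer endpoint of $J$.
\end{pf}

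\begin{thm}\label{thmBroken}
{\em For any channel, let $0<R<R_1$ and $0<\phi<E(R_1)$. There is a nonempty compact interval $J\subseteq[0,\,\phi/(R_1-R)]$ such that}
\begin{displaymath}
E_0(\rho)\geq\phi+\rho R\quad\forall\,\rho\in J,\qquad\quad E(R')\geq\min_{\rho\in J}\{\phi+\rho(R-R')\}\quad\forall\,R'>0.
\end{displaymath}
\end{thm}
\begin{pf}
Take $Q$ from Lemma~\ref{lemLine}. Apply Lemma~\ref{lemGeom} with $\Phi=E$, $r=R$, $\rho_0=\phi/(R_1-R)$ and ${\cal K}=\{(I(W),\Delta(W)):W\in{\cal W}\}$. Assumption 1 follows from (\ref{eqSL}), and assumption 2 says $E(R_1)\geq\phi$. Assumption 3 holds because
\begin{displaymath}
\max_{0\leq\rho\leq\rho_0}\;\min_{W\in{\cal W}}\big\{\Delta(W)+\rho\,[I(W)-R]\big\}
\;\overset{(a)}{=}\;\min_{W\in{\cal W}}\big\{\Delta(W)+\rho_0\,|I(W)-R|^+\big\}\;\overset{(b)}{\geq}\;\phi.
\end{displaymath}
Here ($a$) is the minimax theorem. In ($b$), either $I(W)<R_1$ and (\ref{eqSP}) applies, or $\rho_0[I(W)-R]\geq\phi$. The bound on $E_0$ follows from the definition of $J$ and the standard inequality
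\begin{equation}\label{eqStandard}
\min_{W\in{\cal W}}\{\Delta(W)+\rho I(W)\}\;\leq\;E_0(\rho),
\end{equation}
which is recalled in Section~\ref{SStandard}.
\end{pf}

We can now prove necessity in Theorem~\ref{thmGeneral}. Two facts are taken from \cite[Theorems~5.6.2 and~5.6.3]{Gallager}. First, $E_0(\rho,Q)$ is concave and nondecreasing in $\rho$, vanishes at $0$, and is at most $\rho C$. Second,
\begin{equation}\label{eqRC}
\Elow(R)\;\geq\;E_0(\rho)-\rho R,\qquad0\leq\rho\leq1.
\end{equation}

Let $F_\nu$, $H_\nu$ be the normalized functions in (\ref{eqLimit}) for the $\nu$-th channel. By monotonicity, the convergence of $F_\nu$ is equivalent to
\begin{equation}\label{eqWeak}
F(r'')\;\leq\;\liminf_\nu F_\nu(r)\;\leq\;\limsup_\nu F_\nu(r)\;\leq\;F(r'),\qquad0<r'<r<r''.
\end{equation}
By the first fact each $H_\nu$ satisfies (A1), and so does $H$. Property (A2) follows from (\ref{eqRC}) and (\ref{eqWeak}).

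Let $0<\phi<F(r)$. By right-continuity and (\ref{eqWeak}), there is $r_1>r$ with $F_\nu(r_1)>\phi$ for large $\nu$. Theorem~\ref{thmBroken} gives intervals $J_\nu\subseteq[0,\phi/(r_1-r)]$ for which $(F_\nu,H_\nu)$ satisfies (\ref{eqHeights}) and (\ref{eqBroken}). Along a subsequence, their endpoints converge to those of an interval $J$. Inequality (\ref{eqHeights}) passes to the limit because the $H_\nu$ are $1$-Lipschitz. Inequality (\ref{eqBroken}) passes to the limit by (\ref{eqWeak}) and the continuity of its RHS. This is (A3).

\section{\bf Construction of two-color codes}\label{SCode}

The codes of this section nearly meet the Singleton bound for two kinds of ambiguity at once, each kind being allowed the full Singleton budget.

Elements of $V=\FF_2^{\,b}$ are called {\em symbols}. Let $S^-,S^+\subseteq V$ be any two sets with $S^-\cap S^+=\{0\}$. Consider a word that has an array of symbols at each of its positions. We say that it is {\em hidden} by a pair of sets of positions $(T^-,T^+)$ if
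\begin{itemize}
\item it vanishes outside $T^-\cup T^+$,
\item all its symbols on $T^-\setminus T^+$ lie in $S^-$,
\item all its symbols on $T^+\setminus T^-$ lie in $S^+$.
\end{itemize}
There is no condition on $T^-\cap T^+$. A hidden word stays hidden when either set is enlarged.

The inner code uses chained syndromes, an idea of Gargano, K\"orner and Vaccaro \cite{GKV} for zero-error coding against a finite family of graphs. We give a linear version.

\begin{lemma}\label{lemInner}
{\em Let $0\leq u\leq N$ and $\Lambda\geq1$ be integers, $\Gamma=4^N$ and $\Omega=[\Lambda]^\Gamma$. There is an $\FF_2$-linear code ${\cal C}_0\subseteq(V^\Omega)^N$ with}
\begin{displaymath}
|{\cal C}_0|\;\geq\;|V|^{N\Lambda^\Gamma-u(\Lambda+1)^\Gamma},
\end{displaymath}
{\em in which no nonzero word is hidden by sets $T^-,T^+\subseteq[N]$ of size at most $u$ each.}
\end{lemma}
\begin{pf}
It is enough to treat $|T^-|=|T^+|=u$. List all such pairs, with repetitions, as $(T_s^-,T_s^+)$, $s\in[\Gamma]$. For each $s$, match $T_s^-\setminus T_s^+$ bijectively with $T_s^+\setminus T_s^-$. Let $\psi_s:V^N\to V^u$ be the linear map that returns the entries on $T_s^-\cap T_s^+$ and the sum of the two entries in each matched pair.

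If $v\in V^N$ is hidden by the $s$-th pair and $\psi_s(v)=0$, then $v=0$. Indeed, two matched entries are then equal, so they lie in $S^-\cap S^+=\{0\}$.

Write a word as $(w_\omega)_{\omega\in\Omega}$ with $w_\omega\in V^N$, and put $w_\omega=0$ for $\omega\notin\Omega$. With ${\bf e}_s$ the unit vectors of $\mathbb{Z}^\Gamma$, define ${\cal C}_0$ by the checks
\begin{displaymath}
\sum_{s=1}^\Gamma\psi_s(w_{\omega+{\bf e}_s})\;=\;0,\qquad\omega\in\{0,1,\dots,\Lambda\}^\Gamma.
\end{displaymath}
Counting the checks gives the bound on the size.

Suppose a nonzero codeword is hidden by the $s$-th pair. Among the $\omega$ with $w_\omega\neq0$, choose $\omega^*$ with the least $s$-th coordinate. In the check at $\omega^*-{\bf e}_s$, all terms except the $s$-th have an index with a smaller $s$-th coordinate, and so they vanish. Hence $\psi_s(w_{\omega^*})=0$ and $w_{\omega^*}=0$, a contradiction.
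\end{pf}

The arrays in Lemma~\ref{lemInner} grow with $N$, whereas a fixed channel needs arbitrarily long codes over a fixed alphabet. We obtain these by the expander construction of Alon, Edmonds and Luby \cite{AEL}.

\begin{lemma}\label{lemCode}
{\em For every $k\geq2$ there is an integer $\ell$, depending only on $k$, with the following property. Let $b,n\geq1$, $\,1\leq j<k$, let $S^\pm$ be as above, and put $B=\ell b\ln2$. Then there is an $\FF_2$-linear code ${\cal C}\subseteq(V^\ell)^{[n]\times[k]}$ such that}
\begin{enumerate}
\item {\em $|{\cal C}|\geq e^{n(j-1)B}$;}
\item {\em no nonzero codeword is hidden by sets $T^-,T^+\subseteq[n]\times[k]$ of size at most $n(k-j)$ each;}
\item {\em if $|T|\geq n(k-j)$, at most $e^{B[\,|T|-n(k-j)]}$ codewords vanish outside $T$.}
\end{enumerate}
\end{lemma}
\begin{pf}
Put $d=256k^3$, $N=dk$ and $\Gamma=4^N$. Choose $\Lambda$ with $k[(1+1/\Lambda)^\Gamma-1]\leq1/4$, and let $\ell=d\Lambda^\Gamma$. Take ${\cal C}_0$ from Lemma~\ref{lemInner} with $u=d(k-j+1/4)$, and index its positions by $[d]\times[k]$. Then
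\begin{displaymath}
\ln|{\cal C}_0|\;\geq\;B\big[k-(k-j+\tfrac14)(1+1/\Lambda)^\Gamma\big]\;\geq\;(j-\tfrac12)B.
\end{displaymath}

Let ${\cal B}\subseteq{\cal C}_0^n$ consist of the words with at most $n/(8k)$ nonzero blocks, so $|{\cal B}|\leq2^n|{\cal C}_0|^{n/(8k)}$. Let ${\cal C}$ be a maximal subspace of ${\cal C}_0^n$ with ${\cal C}\cap{\cal B}=\{0\}$. Over $\FF_2$, maximality implies ${\cal C}+{\cal B}={\cal C}_0^n$. Since $B\geq2$,
\begin{displaymath}
\tfrac1n\ln|{\cal C}|\;\geq\;\big(1-\tfrac1{8k}\big)(j-\tfrac12)B-\ln2\;\geq\;(j-1)B.
\end{displaymath}

By \cite{MSS}, for every $n$ there are permutations $\pi_1,\dots,\pi_d$ of $[n]$ such that the sum of their matrices has norm at most $2\sqrt{d-1}$ on the vectors with zero sum. Consequently, any $v:[n]\to[0,k]$ with mean $\bar v$ satisfies
\begin{equation}\label{eqMix}
\sum_{\beta=1}^n\Big[\frac1d\sum_{\alpha=1}^dv(\pi_\alpha(\beta))-\bar v\Big]^2\;\leq\;\frac4d\sum_{t=1}^n[v(t)-\bar v]^2\;\leq\;\frac{nk^2}d.
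\end{equation}
Identify $V^\ell$ with $(V^\Omega)^d$. Move the entry $(\alpha,c)$ of block $\beta$ to the $\alpha$-th part of position $(\pi_\alpha(\beta),c)$. This rearranges ${\cal C}$ into a code in $(V^\ell)^{[n]\times[k]}$.

Suppose a codeword is hidden by $(T^-,T^+)$ as in statement 2. Then its block $\beta$ is hidden by the sets
\begin{displaymath}
T_\beta^\sigma=\big\{(\alpha,c):\;(\pi_\alpha(\beta),c)\in T^\sigma\big\},\qquad\sigma\in\{-,+\}.
\end{displaymath}
Apply (\ref{eqMix}) to $v(t)=|\{c:(t,c)\in T^\sigma\}|$, for which $\bar v\leq k-j$. It shows that $|T_\beta^\sigma|>u$ for at most $16nk^2/d=n/(16k)$ blocks. Counting both signs, Lemma~\ref{lemInner} shows that all but $n/(8k)$ blocks are zero. So the codeword lies in ${\cal B}$, and it is zero.

Taking $T^-=T^+$, we see that no nonzero codeword is supported on $n(k-j)$ positions. A codeword supported on $T$ is therefore determined by its entries on any $|T|-n(k-j)$ positions of $T$. This gives statement 3.
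\end{pf}

\section{\bf Construction of the channels}\label{SChannel}

Fix an admissible pair $(F,H)$ and an integer $k\geq2$. We build a channel that reproduces the pair with precision of order $1/k$.

{\em Broken lines.} For each $j\in[k-1]$ with $F(j/k)>1/k$, put
\begin{displaymath}
\phi_j\;\triangleq\;\min\{F(j/k)-1/k,\;k\}.
\end{displaymath}
Let $[\rho_j^-,\rho_j^+]$ be an interval supplied by (A3) for the point $(j/k,\phi_j)$.

{\em Modes.} We choose a finite family ${\cal H}$ of concave nondecreasing functions $h$, with $h(0)=0$ and $h\leq H$, such that
\begin{align}
&\max_{h\in{\cal H}}h(\tau)=H(\tau)\quad\text{for }\tau=\tfrac1k,\tfrac2k,\dots,k,\label{eqModes1}\\
&\text{for each $j$ as above, one $h\in{\cal H}$ has }\;h(\rho_j^\sigma)\geq\phi_j+\rho_j^\sigma\,j/k\;\text{ for both signs }\sigma.\label{eqModes2}
\end{align}
If $H$ is concave, take ${\cal H}=\{H\}$. Otherwise take the functions $H(\tau)\min\{\rho/\tau,1\}$, for $\tau$ as in (\ref{eqModes1}), together with
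\begin{equation}\label{eqThree}
h(\rho)\;=\;\min\big\{\rho\,(r+\phi/\rho^-),\;\;\phi+\rho r,\;\;\phi+\rho^+r\big\}
\end{equation}
for $(r,\phi,\rho^\pm)=(j/k,\phi_j,\rho_j^\pm)$. The function (\ref{eqThree}) equals $\phi+\rho r$ on $[\rho^-,\rho^+]$. All these functions lie below $H$, by (A1) and (\ref{eqHeights}).

{\em Costs.} For a mode $h$, define the numbers
\begin{displaymath}
f_i\triangleq kF(i/k)+1\quad(1\leq i\leq k),\qquad\quad g_a\triangleq\sup_{\rho\geq0}\{kh(\rho)-\rho a\}\quad(0\leq a\leq k).
\end{displaymath}
They lie in $[0,+\infty]$, and $g_k=0$. The dependence of $g_a$, and of $\kappa$ below, on $h$ is not shown.

\begin{lemma}\label{lemCosts}
{\em For every $\rho\geq0$,}
\begin{equation}\label{eqConj}
kh(\rho)\;\leq\;\min_a\,\{g_a+\rho a\}\;\leq\;kh(\rho)+\rho.
\end{equation}
{\em Moreover, there is $\kappa\in\{0,\dots,k\}$ such that, for $i\in[k]$,}
\begin{equation}\label{eqKappa}
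f_i\geq g_\kappa+\kappa-i\quad\text{if }i<\kappa,\qquad\quad f_i\geq g_i\quad\text{if }i\geq\kappa.
\end{equation}
\end{lemma}
\begin{pf}
The left inequality in (\ref{eqConj}) is immediate. Let $I\in[0,1]$ be the slope of a supporting line of $h$ at $\rho$, and let $a=\lceil kI\rceil$. Then $g_a\leq k[h(\rho)-\rho I]$, which gives the right inequality.

Let $\kappa$ be this $a$ for $\rho=1$. By (A2), $f_i+i\geq kh(1)+1\geq g_\kappa+\kappa$. For $i\geq\kappa$, the supremum that defines $g_i$ is attained on $[0,1]$. So (A2) gives $g_i\leq kF(i/k)$.
\end{pf}

{\em Colors.} Let $b$ be large. By Bertrand's postulate there are distinct primes $p_1,\dots,p_k$ with $\sqrt b<p_i\leq2^k\lceil\sqrt b\,\rceil$. Put
\begin{displaymath}
S_i\;\triangleq\;\{v\in V:\;p_i\text{ divides the Hamming weight of }v\}.
\end{displaymath}
Since $p_ip_{i'}>b$, we have $S_i\cap S_{i'}=\{0\}$ for $i\neq i'$.\footnote{The use of different primes to obtain disjoint graphs of low rank comes from Alon \cite{Alon}, who builds on Frankl and Wilson \cite{FW}.}

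{\em The channel.} Take $\ell$ from Lemma~\ref{lemCode}, and let $B=\ell b\ln2$ and $K=kB$. A vector $x\in(V^\ell)^k$ consists of $k$ {\em segments}. For each mode $h$, define a random subspace $U$ of $(V^\ell)^k$ as follows.
\begin{itemize}
\item {\em Plain subspaces.} Let $U_a$ be the set of vectors whose first $a$ segments vanish. For $0\leq a<k$, it has probability $K^{-1}e^{-Bg_a}$.
\item {\em Subspaces of color $i$, for $1\leq i<\kappa$.} Let $z$ be a nonzero vector, supported on the segments $i+1,\dots,\kappa$, with all symbols in $S_i$. For each such $z$, the subspace $U_\kappa+\{0,z\}$ has probability $K^{-1}e^{-Bf_i}$.
\item The remaining probability goes to the plain subspace $U_k=\{0\}$.
\end{itemize}
These subspaces are distinct. There are at most $e^{B(\kappa-i)}$ of color $i$, so (\ref{eqKappa}) gives
\begin{equation}\label{eqColorMass}
\Pr\{U\text{ has color }i\}\;\leq\;K^{-1}e^{-Bg_\kappa}.
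\end{equation}
Therefore $\Pr\{U=U_k\}\geq1-2k/K\geq K^{-1}$ for large $b$.

The channel input is a pair $(h,x)\in{\cal H}\times(V^\ell)^k$. The output is $(h,\,x+U)$, that is, the mode and the coset of $x$. Finally, with probability $\eta\in(0,1/2]$, independently of the rest, the output is {\em corrupted}: it is replaced with a uniformly random output letter.

This channel is positive. If ${\cal H}$ has one element, translations of $x$ make it symmetric. In the next three sections $k$ is fixed, $b$ is taken sufficiently large, and then $\eta$ sufficiently small. Note that ${\cal H}$, $\ell$ and the costs do not depend on $b$ or $\eta$.

\section{\bf Derivation of the capacity and of Gallager's function}\label{SGallager}

\begin{lemma}\label{lemE0}
{\em The channel satisfies $|C-K|\leq B$ and}
\begin{equation}\label{eqE0}
-B\;\leq\;E_0(\rho)-K\max_{h\in{\cal H}}h(\rho)\;\leq\;(1+\rho)B,\qquad0\leq\rho\leq k.
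\end{equation}
\end{lemma}
\begin{pf}
First let $\eta=0$. The uniform input on one mode gives mutual information $K-\mathbb{E}\ln|U|\geq K-2k$. Also $C\leq K+\ln|{\cal H}|$.

Let $\mathbb{E}_h$ denote expectation in mode $h$. For any input distribution $Q$, Jensen's inequality gives
\begin{displaymath}
e^{-E_0(\rho,Q)}\;=\;\sum_h\mathbb{E}_h\sum_{\text{cosets }A\text{ of }U}Q(\{h\}\times A)^{1+\rho}
\;\geq\;\sum_hQ(h)^{1+\rho}\;\mathbb{E}_h\big[(|U|e^{-K})^\rho\big].
\end{displaymath}
Equality holds if $Q$ is uniform on one mode. Every $Q$ has a mode with $Q(h)\geq1/|{\cal H}|$. Next, $|U_a|e^{-K}=e^{-aB}$, and a colored subspace has size $2|U_\kappa|$. Using (\ref{eqColorMass}), we get
\begin{displaymath}
K^{-1}\;\leq\;e^{B\min_a\{g_a+\rho a\}}\;\mathbb{E}_h\big[(|U|e^{-K})^\rho\big]\;\leq\;2k\cdot2^\rho.
\end{displaymath}
Hence $E_0(\rho)=B\max_h\min_a\{g_a+\rho a\}+O(\ln B)$ as $b\to\infty$, uniformly in $\rho\leq k$. With (\ref{eqConj}), all the claims hold strictly for large $b$. They persist for small $\eta>0$, because $C$ and $E_0(\rho)$ are jointly continuous in $(\eta,\rho)$.
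\end{pf}

\section{\bf Upper bound on the reliability function}\label{SUpper}

\begin{lemma}\label{lemUpper}
{\em For every $i\in[k]$,}
\begin{equation}\label{eqUpper}
E(R)\;\leq\;KF(i/k)+2B,\qquad R\geq(i+1)B.
\end{equation}
\end{lemma}
\begin{pf}
Assume $f_i<\infty$. Call two inputs $(h,x)$ and $(h',x')$ {\em close} if $h=h'$, the first $i$ segments of $x+x'$ vanish, and all symbols in its segments $i+1,\dots,\kappa$ lie in $S_i$. The last condition is empty if $\kappa\leq i$.

For close inputs, $x+x'$ lies in a subspace of probability at least $K^{-1}e^{-Bf_i}$. By (\ref{eqKappa}), one can take $U_i$ if $\kappa\leq i$, and otherwise $U_\kappa$ or a subspace of color $i$. So some output letter has probability at least $(2K)^{-1}e^{-Bf_i}$ under both inputs.

We now apply the rank bound of Haemers \cite{Haemers} over $\FF_{p_i}$. Regard $v,v'\in V$ as $0$--$1$ vectors. The indicator of $v+v'\in S_i$ equals
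\begin{displaymath}
1-\Big[\sum_{s=1}^b(v_s+v_s'-2v_sv_s')\Big]^{p_i-1}\pmod{p_i}.
\end{displaymath}
This is a polynomial in $v$ of degree less than $p_i$, so the corresponding matrix has rank at most $(b+1)^{p_i}$.

Let $A$ be the $0$--$1$ matrix of closeness. It is block diagonal over the modes. Each block is the Kronecker product of an identity matrix of size $e^{iB}$, at most $k\ell$ copies of the matrix above, and an all-ones matrix. Since $p_i\ln(b+1)=o(b)$, for large $b$
\begin{displaymath}
{\rm rank}_{\,\FF_{p_i}}A\;\leq\;|{\cal H}|\;e^{iB}\,(b+1)^{p_ik\ell}\;\leq\;e^{(i+1/2)B}.
\end{displaymath}

Take any code of length $n$ with $M\geq e^{n(i+1)B}$ messages. Call two messages close if their codewords are close in every coordinate. Remove disjoint close pairs until none is left. The remaining messages give an identity submatrix of $A^{\otimes n}$, so there are at most $e^{n(i+1/2)B}\leq M/2$ of them. Thus at least $M/4$ pairs were removed.

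Each removed pair has an output sequence with probability at least $(2K)^{-n}e^{-nBf_i}$ under both messages, and the decoder errs on it for at least one of them. Therefore
\begin{displaymath}
P_e(n,M)\;\geq\;\tfrac14\,(2K)^{-n}e^{-nBf_i}.
\end{displaymath}
For large $b$ we have $\ln(2K)\leq B$, and (\ref{eqUpper}) follows.
\end{pf}

\section{\bf Lower bound on the reliability function}\label{SLower}

\begin{lemma}\label{lemLower}
{\em For every $j\in[k-1]$ with $F(j/k)>1/k$,}
\begin{equation}\label{eqLower}
\Elow(R)\;\geq\;K\phi_j-B,\qquad0<R\leq(j-1)B.
\end{equation}
\end{lemma}
\begin{pf}
Write $\phi=\phi_j$ and $\rho^\pm=\rho_j^\pm$, and take the mode $h$ from (\ref{eqModes2}). If $\rho^-\leq1$, the claim follows from (\ref{eqRC}) and (\ref{eqE0}) with $\rho=\rho^-$. Assume from now on that $1<\rho^-\leq\rho^+$.

Give color $i$ the sign ``$-$'' if $i\leq j$ and the sign ``$+$'' if $i>j$. By (\ref{eqModes2}) and (\ref{eqBroken}), for each sign $\sigma$,
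\begin{align}
g_a\;&\geq\;k\phi+\rho^\sigma(j-a)&&\text{for all }a,\label{eqG}\\
f_i\;&\geq\;k\phi+\rho^\sigma(j-i)&&\text{for all $i$ of sign }\sigma.\label{eqF}
\end{align}
Let $S^\sigma$ be the union of the $S_i$ of sign $\sigma$. Then $S^-\cap S^+=\{0\}$. Use the code ${\cal C}$ of Lemma~\ref{lemCode}, always in mode $h$, with position $(t,c)$ sent as segment $c$ at time $t$.

Choose $\gamma>0$ with $2\gamma k(\phi+\rho^+)\leq1/2$. The decoder looks for a unique codeword that lies in the received coset at all but at most $\gamma n$ times. More than $\gamma n$ corruptions occur with probability at most $2^n\eta^{\gamma n}$. Let $U^{(1)},\dots,U^{(n)}$ be the subspaces drawn by the channel. With at most $\gamma n$ corruptions, an error implies the event
\begin{displaymath}
{\cal E}\;\triangleq\;\big\{\exists\,w\in{\cal C}\setminus\{0\}:\;\;w_t\in U^{(t)}\text{ for all but at most $2\gamma n$ times }t\big\},
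\end{displaymath}
whichever message was sent.

Given such a $w$, label each time $t$ as follows.
\begin{itemize}
\item If $w_t\notin U^{(t)}$, the label is ``ignored''.
\item If $w_t\in U^{(t)}=U_a$, the label is ``plain $a$''.
\item If $w_t\in U^{(t)}$ and $U^{(t)}$ has color $i$, the label is ``plain $\kappa$'' when $w_t\in U_\kappa$, and ``color $i$'' otherwise.
\end{itemize}
Attach three numbers to each label, and put $a_t=\min\{a_t^-,a_t^+\}$:
\begin{displaymath}
\begin{array}{l|ccc}
\text{label}&\;a_t^-\;&\;a_t^+\;&\;\theta_t\;\\ \hline
\text{ignored}&0&0&0\\
\text{plain }a&a&a&g_a\\
\text{color }i\leq j&i&\kappa&f_i\\
\text{color }i>j&\kappa&i&f_i
\end{array}
\end{displaymath}
For every label except ``ignored'', and for both signs,
\begin{equation}\label{eqKey}
\theta_t+a_t-j\;\geq\;k\phi+(\rho^\sigma-1)(j-a_t^\sigma).
\end{equation}
For a plain label this is (\ref{eqG}). For a color of sign $\sigma$ it is (\ref{eqF}). For a color of the other sign, use $f_i+i\geq g_\kappa+\kappa$ from (\ref{eqKappa}), and then (\ref{eqG}) with $a=\kappa$. At an ignored time, (\ref{eqKey}) fails by $k\phi+\rho^\sigma j\leq k(\phi+\rho^+)$.

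Fix a label sequence that can occur in ${\cal E}$, and let $T^\sigma=\{(t,c):c>a_t^\sigma\}$. Any codeword with these labels is hidden by $(T^-,T^+)$. By statement 2 of Lemma~\ref{lemCode}, some sign $\sigma$ has $|T^\sigma|>n(k-j)$, that is,
\begin{equation}\label{eqExcess}
\sum_{t=1}^n(j-a_t^\sigma)\;>\;0.
\end{equation}
We obtain
\begin{align}
\Pr\{\text{some nonzero codeword has these labels}\}\;
&\overset{(a)}{\leq}\;\exp\Big\{B\sum_t(j-a_t)\Big\}\,\max_w\,\Pr\{w\text{ has these labels}\}\nonumber\\
&\overset{(b)}{\leq}\;\exp\Big\{-B\sum_t(\theta_t+a_t-j)\Big\}\nonumber\\
&\overset{(c)}{\leq}\;\exp\big\{-n(K\phi-B/2)\big\}.\nonumber
\end{align}
The steps are justified as follows.\newline
($a$) is the union bound, with statement 3 of Lemma~\ref{lemCode} applied to $T=T^-\cup T^+$. This set has size $\sum_t(k-a_t)$.\newline
($b$) For fixed $w$, the labels at different times are independent, and the label at time $t$ has probability at most $e^{-B\theta_t}$. Indeed, ``color $i$'' requires the single subspace $U_\kappa+\{0,w_t\}$, and ``plain $a$'' with $a\neq\kappa$ requires $U_a$. For ``plain $\kappa$'' with $\kappa<k$, (\ref{eqColorMass}) bounds the probability by $kK^{-1}e^{-Bg_\kappa}\leq e^{-Bg_\kappa}$. For ``plain $k$'' and ``ignored'' we have $\theta_t=0$.\newline
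($c$) Sum (\ref{eqKey}) over $t$ for the sign in (\ref{eqExcess}), and use $\rho^\sigma>1$. The ignored times lose at most $2\gamma nk(\phi+\rho^+)\leq n/2$ in total.

There are at most $(2k+1)^n$ label sequences. So every message has error probability at most
\begin{displaymath}
2^n\eta^{\gamma n}\;+\;(2k+1)^n\,e^{-n(K\phi-B/2)}.
\end{displaymath}
For large $b$ and then small $\eta$, this is at most $2e^{-n(K\phi-B)}$ for every $n$. Since $|{\cal C}|\geq e^{n(j-1)B}$, (\ref{eqLower}) follows.
\end{pf}

\section{\bf Derivation of the limit shapes for arbitrary channels}\label{SLimit}

For each $k$, choose $b$ and $\eta$ so that Lemmas~\ref{lemE0}--\ref{lemLower} hold, and let $k\to\infty$. Recall that $B/K=1/k$. By Lemma~\ref{lemE0}, $C/K\to1$.

By (\ref{eqE0}) and (\ref{eqModes1}), $|E_0(\tau)/K-H(\tau)|\leq(1+\tau)/k$ at the points $\tau$ of (\ref{eqModes1}). Since $E_0$ is monotone and $H$ is continuous, $E_0(\rho)/C\to H(\rho)$ for every $\rho$.

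Let $0<r'<r<r''$, and put $i=\min\{\lceil kr'\rceil,k\}$ and $j=\lfloor kr''\rfloor$. For large $k$,
\begin{displaymath}
(i+1)B\;\leq\;rC\;\leq\;(j-1)B.
\end{displaymath}
Also $F(j/k)\geq F(r'')$, and $F(i/k)\leq F(r')$ because $F$ is monotone and $F(1)=0$. So (\ref{eqUpper}) and (\ref{eqLower}) give
\begin{displaymath}
\min\{F(r''),k\}-\frac2k\;\leq\;\frac{\Elow(rC)}K\;\leq\;\frac{E(rC)}K\;\leq\;F(r')+\frac2k.
\end{displaymath}
The left inequality is trivial if $F(j/k)\leq1/k$, which includes the case $j\geq k$. Thus (\ref{eqWeak}) holds for both $E$ and $\Elow$. This completes the proof of Theorem~\ref{thmGeneral}.

\section{\bf Derivation of the limit shapes for symmetric channels}\label{SSymProof}

First, every admissible pair satisfies (\ref{eqSandwich}) and (\ref{eqStraight}). The left side of (\ref{eqSandwich}) is (A2), and the right side follows from (\ref{eqHeights}). Let $r=\lambda r_1+(1-\lambda)r_2$ and $0<\phi<F(r)$. By (A3), some $\rho\in J$ has
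\begin{displaymath}
F(r_1)\geq\phi+\rho(r-r_1),\qquad\quad G(r_2)\geq H(\rho)-\rho r_2\geq\phi+\rho(r-r_2).
\end{displaymath}
Averaging with the weights $\lambda$, $1-\lambda$ and letting $\phi\nearrow F(r)$ gives (\ref{eqStraight}).

For a symmetric channel, the uniform $Q$ is optimal for every $\rho$, because $e^{-E_0(\rho,Q)}$ is convex in $Q$ and invariant under the group. Hence $E_0$ is concave, and so is $H$. This proves necessity in Theorem~\ref{thmSym}.

Conversely, assume the conditions of Theorem~\ref{thmSym}. Only (A3) needs a proof. Let $0<\phi<F(r)$ and
\begin{displaymath}
{\cal K}\;=\;\big\{(I,G(I)):\;I>0,\;G(I)<\infty\big\}.
\end{displaymath}
Since $H$ is concave, nondecreasing and continuous, $\inf_{\cal K}\{\Delta+\rho I\}=H(\rho)$. Apply Lemma~\ref{lemGeom} with $\Phi=F$. Assumption 1 is (\ref{eqStraight}). For large $\rho_0$, assumption 2 holds by right-continuity, and assumption 3 holds because $\phi<G(r)$. The lemma gives (A3).

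The pair is therefore admissible. Since $H$ is concave, the channels of Section~\ref{SChannel} have one mode, so they are symmetric. Theorem~\ref{thmSym} follows.

\section{\bf Derivation of the limit shapes of the reliability function alone}\label{SAloneProof}

Let $(F,H)$ be admissible, so $F(1)=0$. Given $0<\phi<F(r)$, take $s=\rho^-$ from (A3). The first part of (\ref{eqAlone}) is (\ref{eqBroken}). With $\rho=\min\{1,s\}$, properties (A2), (A1) and (\ref{eqHeights}) give the second part:
\begin{displaymath}
F(r')\;\geq\;H(\rho)-\rho r'\;\geq\;\frac\rho s\,\big[H(s)-sr'\big]\;\geq\;\frac{\phi+s(r-r')}{\max\{1,s\}}.
\end{displaymath}

Conversely, let $F$ satisfy the conditions of Theorem~\ref{thmAlone}. For each $(r,\phi)$ with $0<\phi<F(r)$, take its $s$ and put $\rho^-=s$. If $s\leq1$, put $\rho^+=s$. If $s>1$, use right-continuity to choose $\rho^+\geq s$ with $F(r+\phi/\rho^+)\geq\phi$. In both cases (\ref{eqBroken}) holds.

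Let $H$ be the supremum of the corresponding functions (\ref{eqThree}), with $H=0$ if $F=0$. Then (\ref{eqHeights}) holds. Taking $r'=1$ in (\ref{eqAlone}) gives $r+\phi/s\leq1$, so each function (\ref{eqThree}) satisfies (A1), and so does $H$. Finally, for $0\leq\rho\leq1$,
\begin{displaymath}
h(\rho)-\rho r'\;\leq\;\min\{1,\rho/s\}\,\big[\phi+s(r-r')\big]\;\leq\;\frac{|\phi+s(r-r')|^+}{\max\{1,s\}}\;\leq\;F(r').
\end{displaymath}
The first step uses the first term of (\ref{eqThree}) if $\rho\leq s$, and the third term if $s<\rho\leq1$. So (A2) holds, and Theorem~\ref{thmAlone} follows from Theorem~\ref{thmGeneral}.

\section{{\bf Proof of the inequality} \texorpdfstring{$\;\min_W\{\Delta(W)+\rho I(W)\}\leq E_0(\rho)$}{for Gallager's function}}\label{SStandard}

This inequality is classical. For $\rho=0$ take $W=P$. For $\rho>0$, let $Q^*$ attain $E_0(\rho)$, and define the distribution
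\begin{displaymath}
q(y)\;=\;e^{E_0(\rho)}\Big[\sum_xQ^*(x)P^{\frac1{1+\rho}}(y\,|\,x)\Big]^{1+\rho}.
\end{displaymath}
The optimality conditions for $Q^*$ \cite[Theorem~5.6.5]{Gallager} state that
\begin{displaymath}
Z(x)\;\triangleq\;\sum_yP^{\frac1{1+\rho}}(y\,|\,x)\,q^{\frac\rho{1+\rho}}(y)\;\geq\;e^{-E_0(\rho)/(1+\rho)},\qquad\forall\,x.
\end{displaymath}
Take $W(y\,|\,x)=P^{\frac1{1+\rho}}(y\,|\,x)\,q^{\frac\rho{1+\rho}}(y)/Z(x)$, which belongs to ${\cal W}$. For any $Q$,
\begin{displaymath}
\Delta(W)+\rho I(W)\;\leq\;\Delta(W)+\rho D(Q\circ W\,\|\,Q\times q)\;=\;-(1+\rho)\sum_xQ(x)\ln Z(x)\;\leq\;E_0(\rho).
\end{displaymath}
This is (\ref{eqStandard}).

\end{document}
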